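# A Short Proof of Corrected Stochastic Contraction Theorems for Shot and Finite-Measure Lévy Noise

Claude

*Autonomous unpublished manuscript*

**Summary.** Han and Chung bound the mean-squared distance between a contracting system and its perturbation by white and compound Poisson noise, given the number of jumps in a time interval. We show that their inequality is false as printed, and give a short proof of a corrected version. We assume Lipschitz dynamics, bounded noise coefficients, a uniformly positive and bounded metric with two bounded derivatives, a positive net contraction rate, and a conditional bound on the jumps of the Lyapunov-like function. The formulas for the rate and the white noise error ball are unchanged, and examples show that each of our four corrections is needed. The proof treats white noise as a limit of centered impulses. It rests on one Taylor inequality and a scalar recursion, and does not use Itô's formula.

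## 1 Introduction

### 1.1 Motivation and Related Work

A controller or observer designed for a noise-free model is useful only if the noisy system stays close to that model. Contraction theory, developed in Lohmiller 1998 [1], measures this closeness in a Riemannian metric which the nominal flow shrinks. Pham 2009 [2] obtained mean-squared bounds for white noise and state-independent metrics. Dani 2015 [3] allowed state-dependent metrics, with constants that involve derivatives of the metric; see also the tutorial Tsukamoto 2021 [4]. More recently, Wu 2026 [5] used variational dynamics and Dynkin's formula to prove Wasserstein contraction of diffusions.

Impulsive disturbances are the subject of Han and Chung 2022 [6], whose main results are the Shot and Lévy Contraction Theorems (Theorems 3 and 4 there). Their proof applies Itô's formula in $2n$ variables to the energy of a virtual path. It then uses three quadratic variation estimates, whose calculations are omitted, and an integral comparison lemma. We know of no other proof of these theorems.

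Our method is closest to two earlier works. Pham 2008 [7] combined contraction of the geodesic distance with the triangle inequality for discrete systems, and alternated flow and reset estimates for hybrid systems. Pham 2013 [8] perturbed a geodesic by a linear interpolation of the noise, then passed to continuous time through the Euler–Maruyama scheme. We borrow all of these ideas. However, the proof of Proposition 2 in [8] treats the metric along the perturbed curve as independent of the noise. Section 5.2 shows that the terms lost in this way cannot be dropped.

### 1.2 Our Contributions

Let $e=y-x$ be the difference between the nominal and perturbed trajectories. Let $\mathbb E_k$ denote expectation given $k$ jumps in $(s,t]$. With the constants of Section 3, the Lévy Contraction Theorem of [6] asserts that

$$
\underline m\,\mathbb E_k\|e(t)\|^2\le e^{-\beta(t-s)}\mathbb E_k\|e(s)\|^2+w(t-s)+k\,\Gamma_h, \tag{1}
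$$

where

$$
\beta=2\alpha-\frac{\gamma^2}{\underline m}\Big(m'+\frac{m''}{2}\Big),\qquad
w(\tau)=\gamma^2(m'+\overline m)\int_0^\tau e^{-\beta r}\,dr, \tag{2}
$$

$$
\Gamma_h=\int_s^t h'(r)e^{-\beta(t-r)}\,dr+h(s)e^{-\beta(t-s)}.
$$

Here $h$ bounds the expected largest jump of a Lyapunov-like function $V$. The Shot Contraction Theorem is the case $\gamma=0$.

**Inequality (1) is false under the printed hypotheses.** We prove it with the following four corrections.

- **(C1)** The initial term is $\mathbb E_kV(s)$. When $V$ is the squared geodesic distance, this is at most $\overline m\,\mathbb E_k\|e(s)\|^2$, which is the printed term if the metric is scaled so that $\overline m=1$.
- **(C2)** The hypothesis on $h$ is taken under $\mathbb E_k$, like the conclusion, rather than under $\mathbb E$.
- **(C3)** The jump term is $kh(t)$. Equivalently, the printed expression is evaluated at the larger function $\tilde h(r)=h(r)+\beta\int_s^r h$, since $\Gamma_{\tilde h}=h(t)$ by the product rule.
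- **(C4)** The constant $\gamma$ bounds the Frobenius norm of the diffusion matrix. The constants $m',m''$ bound derivatives of the metric in operator norm rather than entrywise. This changes nothing for scalar systems.

None of the four can be omitted, even when the other three are made. Our proof covers both the virtual path energy of [6] and the squared geodesic distance. The latter needs no virtual system, and also gives an explicit bound with no hypothesis on $h$.

The simplification comes from sampling and holding the stochastic integral, a variant of the classical splitting-up method [9]. Between samples the system follows the exact nominal flow, and at each sample it receives a centered impulse. We therefore need no generator, stopping times, or convergence theorem for a numerical scheme.

### 1.3 Paper Organization

Section 2 fixes notation and lists the standard facts we use. Section 3 states the assumptions and proves three lemmas. Section 4 proves the corrected theorems and the explicit bound. Section 5 gives the counterexamples, and Section 6 concludes.

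## 2 Preliminaries

### 2.1 Terminology and Mathematical Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. The eigenvalue estimates in [6] also require the Euclidean norm. The symbol $\partial_u$ denotes the derivative in the state variable along a vector $u$. Left limits are written $g(t-)$, and $a^+=\max(a,0)$.

### 2.2 Useful Results

Besides basic integration theory, the proofs in Sections 3 and 4 use three textbook facts.

- **Gronwall's inequality.** If $g\ge0$ is bounded and measurable on $[r,r']$, $K\ge0$, and $g(\tau)\le\varepsilon+K\int_r^\tau g$ there, then $g\le\varepsilon e^{K(r'-r)}$.
- **Itô isometry** [10]. Let $W$ be a Brownian motion and let $\Sigma$ be progressively measurable with $\|\Sigma\|_F\le\gamma$. Then $Z=\int\Sigma\,dW$ has continuous paths. Given the past up to time $r$, the increment $Z(r+\delta)-Z(r)$ has mean zero and second moment at most $\gamma^2\delta$.
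- **Poisson arrival times** [11]. Given $k$ arrivals of a Poisson process in $(s,t]$, their unordered times are independent and uniform on $(s,t]$. This is used only in Section 4.2.

## 3 Problem Setup

### 3.1 System Dynamics and Assumptions

We compare the solutions in $\mathbb R^n$ of

$$
dx=f(t,x)\,dt+\sigma(t,x)\,dW+\xi(t,x(t-))\,dN,\qquad dy=f(t,y)\,dt. \tag{3}
$$

Here $W$ is a standard $d$-dimensional Brownian motion and $N$ is a Poisson process of intensity $\lambda$. The function $\xi$ may be random. The initial data, $W$, $N$ and $\xi$ are independent.

**Assumption 1 (Bounded Noise).** We have $\|\sigma\|_F\le\gamma$ and $\|\xi\|\le\eta$ everywhere.

**Assumption 2 (Regularity).** The functions $f,\sigma,\xi$ and the Jacobian $F=\nabla_xf$ are continuous. On each bounded time interval, $f,\sigma,\xi$ are Lipschitz in the state with some constant $K$.

**Assumption 3 (Contraction Metric).** There are constants $\alpha,\underline m>0$ and a symmetric matrix $M(t,x)$, jointly $C^1$ and $C^2$ in $x$, such that

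$$
F^TM+MF+\partial_tM+\partial_fM\preceq-2\alpha M, \tag{4}
$$

$$
\underline mI\preceq M\preceq\overline mI,\qquad \|\partial_uM\|\le m'\|u\|,\qquad \|\partial_u^2M\|\le m''\|u\|^2\quad\text{for all }u. \tag{5}
$$

Put $c_0=m'+\overline m$ and $c_1=(m'+m''/2)/\underline m$. Then (2) reads $\beta=2\alpha-c_1\gamma^2$ and $w(\tau)=c_0\gamma^2\int_0^\tau e^{-\beta r}dr$.

Let $\mathcal G$ be the σ-field generated by the initial data, $\xi$, and the whole path of $N$. Let $\mathcal F_t$ be generated by $\mathcal G$ and by $W$ up to time $t$. We write $\widehat{\mathbb E}=\mathbb E[\,\cdot\mid\mathcal G]$. Given $\mathcal G$, the jump times are constants and $W$ is still a Brownian motion. Since $\{N(t)-N(s)=k\}\in\mathcal G$, we have $\mathbb E_k=\mathbb E_k\widehat{\mathbb E}$.

### 3.2 Incremental Stability

Define

$$
Q_t(q,v)=v^TM(t,q)v,\qquad D_t(a,b)=\inf_p\int_0^1Q_t\big(p(\mu),p'(\mu)\big)\,d\mu,
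$$

where $p$ runs over piecewise $C^1$ paths from $a$ to $b$. The Cauchy–Schwarz inequality and the straight segment give, respectively, the two bounds

$$
\underline m\|a-b\|^2\le D_t(a,b)\le\overline m\|a-b\|^2. \tag{6}
$$

The function $\sqrt{D_t}$ is the usual geodesic distance. It satisfies the triangle inequality, so it is continuous in $(a,b)$ by (6). It is jointly continuous in $(t,a,b)$, because nearly minimizing paths stay in a bounded set, on which $M$ is uniformly continuous for bounded times.

**Definition 1 (Lyapunov-Like Function).** The process $V$ is either of the following.

1. The *least energy* $V(t)=D_t(x(t),y(t))$.
2. A *virtual energy* $V(t)=\int_0^1Q_t(q,v)\,d\mu$, assumed to have left limits. Here $q(\cdot,t)$ is an adapted $C^1$ path from $x(t)$ to $y(t)$, and $v=\partial_\mu q$. For each $\mu$, the pair $(q,v)$ is right-continuous and, between jumps of $N$, satisfies

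$$
dq=f(t,q)\,dt+\sigma_\mu\,dW,\qquad dv=F(t,q)v\,dt+\sigma'_\mu\,dW, \tag{7}
$$

with progressively measurable coefficients satisfying $\|\sigma_\mu\|_F,\|\sigma'_\mu\|_F\le\gamma$.

The second choice is that of [6], where these two bounds are implicit in the quadratic variation estimates. For either choice, (6) gives

$$
\underline m\|e(t)\|^2\le V(t). \tag{8}
$$

The first lemma is the classical contraction estimate [1].

**Lemma 1 (Basic Contraction).** *Under Assumptions 2 and 3, $e^{2\alpha t}Q_t(q,v)$ is nonincreasing along solutions of $\dot q=f(t,q)$, $\dot v=F(t,q)v$. For any two nominal trajectories $a,b$, the function $e^{2\alpha t}D_t(a(t),b(t))$ is also nonincreasing.*

*Proof.* By (4), $\frac d{dt}Q_t(q,v)\le-2\alpha Q_t(q,v)$. For the second claim, carry any path from $a(r)$ to $b(r)$ along the nominal flow. Its tangent vectors solve $\dot v=Fv$. Integrate the first claim over $\mu$ and take the infimum over the initial path. ∎

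The next lemma produces the constants in (2).

**Lemma 2 (Centered Impulse).** *Assume (5). Let $\zeta,\chi$ be random vectors with mean zero and $\mathbb E\|\zeta\|^2,\ \mathbb E\|\chi\|^2\le\varepsilon$. Then, for fixed $t,q,v,a,b$,*

$$
\mathbb E\,Q_t(q+\zeta,v+\chi)\le(1+c_1\varepsilon)\,Q_t(q,v)+c_0\varepsilon, \tag{9}
$$

$$
\mathbb E\,D_t(a+\zeta,b)\le(1+c_1\varepsilon)\,D_t(a,b)+c_0\varepsilon. \tag{10}
$$

*Proof.* Suppress $t$. Taylor's theorem and (5) give

$$
\begin{aligned}
Q(q+\zeta,v+\chi)&=v^TM(q+\zeta)v+2\chi^TM(q+\zeta)v+\chi^TM(q+\zeta)\chi\\
&\le Q(q,v)+\big[v^T\partial_\zeta M(q)v+2\chi^TM(q)v\big]\\
&\quad+\tfrac12m''\|\zeta\|^2\|v\|^2+2m'\|\zeta\|\|\chi\|\|v\|+\overline m\|\chi\|^2.
\end{aligned}
$$

The bracket is linear in $(\zeta,\chi)$, so it has mean zero. Now $\mathbb E[\|\zeta\|\|\chi\|]\le\varepsilon$, $\ 2\|v\|\le1+\|v\|^2$ and $\|v\|^2\le Q(q,v)/\underline m$ yield (9).

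If $p$ joins $a$ to $b$, then $p(\mu)+(1-\mu)\zeta$ joins $a+\zeta$ to $b$. Apply (9) with the impulses $(1-\mu)\zeta$ and $-\zeta$, integrate over $\mu$, and take the infimum over $p$. This gives (10). ∎

Alternating these two lemmas handles white noise. From now on, let $u(t)=\widehat{\mathbb E}\,V(t)$.

**Lemma 3 (White Noise).** *Under Assumptions 1–3, if $N$ has no jump in $(r,r']$, then*

$$
u(r')\le e^{-\beta(r'-r)}u(r)+w(r'-r). \tag{11}
$$

*Proof.* Work conditionally on $\mathcal G$, and first let $V$ be the least energy. Put $\delta=(r'-r)/J$ and $t_j=r+j\delta$ for an integer $J\ge1$. Let $Z(\tau)=\int_r^\tau\sigma(\rho,x(\rho))\,dW(\rho)$, and let $Z^\delta(\tau)=Z(t_j)$ for $t_j\le\tau<t_{j+1}$. Define $x^\delta$ on $[r,r']$ by

$$
x^\delta(\tau)=x(r)+\int_r^\tau f(\rho,x^\delta(\rho))\,d\rho+Z^\delta(\tau).
$$

The true trajectory $x$ satisfies the same equation with $Z$ in place of $Z^\delta$. By Gronwall's inequality and the continuity of $Z$, almost surely

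$$
\sup_{[r,r']}\|x^\delta-x\|\le e^{K(r'-r)}\sup_{[r,r']}\|Z^\delta-Z\|\longrightarrow0\qquad(J\to\infty). \tag{12}
$$

The process $x^\delta$ follows the nominal flow on $[t_j,t_{j+1})$ and then receives the impulse $Z(t_{j+1})-Z(t_j)$. Given $\mathcal F_{t_j}$, the points $x^\delta(t_{j+1}-)$ and $y(t_{j+1})$ are fixed, and the impulse is centered with second moment at most $\gamma^2\delta$. By Lemmas 1 and 2, the numbers $u_j=\widehat{\mathbb E}\,D_{t_j}(x^\delta(t_j),y(t_j))$ therefore satisfy

$$
u_{j+1}\le(1+c_1\gamma^2\delta)e^{-2\alpha\delta}u_j+c_0\gamma^2\delta\le e^{-\beta\delta}u_j+c_0\gamma^2\delta. \tag{13}
$$

Hence

$$
u_J\le e^{-\beta(r'-r)}u(r)+c_0\gamma^2\delta\sum_{j=0}^{J-1}e^{-\beta j\delta}.
$$

The last term is a Riemann sum for $w(r'-r)$. By (12) and Fatou's lemma, $u(r')\le\liminf_Ju_J$. This proves (11).

For a virtual energy, fix $\mu$ and sample and hold both stochastic integrals in (7), obtaining $(q^\delta,v^\delta)$. Lemma 1 and (9) give (13) for $u_j=\widehat{\mathbb E}\,Q_{t_j}(q^\delta(t_j),v^\delta(t_j))$. As in (12), $q^\delta\to q$ uniformly. Since $F$ is continuous and $\|F\|\le K$,

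$$
\|F(\tau,q^\delta)v^\delta-F(\tau,q)v\|\le K\|v^\delta-v\|+o(1)
$$

uniformly on $[r,r']$, almost surely. Gronwall's inequality then gives $v^\delta\to v$. Apply Fatou's lemma as before and integrate over $\mu$. ∎

## 4 Stochastic Contraction Theorems

Fix $0\le s<t$ and an integer $k\ge0$. On the event $N(t)-N(s)=k$, let $T_1<\dots<T_k$ be the jump times in $(s,t]$. Put

$$
S=\max_{1\le i\le k}\big(V(T_i)-V(T_i-)\big)^+,
$$

with $S=0$ if $k=0$.

### 4.1 Main Results

**Assumption 4 (Bounded Jumps of $V$).** We have $\mathbb E_kS\le h(t)$.

This follows from Assumption 4 of [6] when that assumption is read under $\mathbb E_k$. We need no smoothness of $h$. We begin with shot noise, which requires only Lemma 1.

**Theorem 1 (Corrected Shot Contraction Theorem).** *Let $V$ be as in Definition 1, and let Assumptions 1–4 hold with $\gamma=0$. Then*

$$
\underline m\,\mathbb E_k\|e(t)\|^2\le e^{-2\alpha(t-s)}\,\mathbb E_kV(s)+kh(t).
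$$

*Proof.* By Lemma 1, $e^{2\alpha r}V(r)$ is nonincreasing between jumps. Each of the $k$ jumps raises it by at most $e^{2\alpha t}S$. Thus $V(t)\le e^{-2\alpha(t-s)}V(s)+kS$. Apply $\mathbb E_k$ and (8). ∎

For Lévy noise, Lemma 3 takes the place of Lemma 1.

**Theorem 2 (Corrected Lévy Contraction Theorem).** *Let $V$ be as in Definition 1, let Assumptions 1–4 hold, and suppose that the rate $\beta$ in (2) is positive. Then*

$$
\underline m\,\mathbb E_k\|e(t)\|^2\le e^{-\beta(t-s)}\,\mathbb E_kV(s)+\frac{\gamma^2(m'+\overline m)}{\beta}\big(1-e^{-\beta(t-s)}\big)+kh(t). \tag{14}
$$

*Moreover, $V(s)\le\overline m\|e(s)\|^2$ for the least energy, and for any virtual path which is the affine segment at time $s$.*

*Proof.* Let $A(r)=e^{-\beta(r-s)}u(s)+w(r-s)$. By the definition of $w$,

$$
A(r')=e^{-\beta(r'-r)}A(r)+w(r'-r)\qquad(s\le r\le r'). \tag{15}
$$

We claim that, for $s\le r\le t$,

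$$
u(r)\le A(r)+\big(N(r)-N(s)\big)\widehat{\mathbb E}S.
$$

This holds at $r=s$. It persists between jumps by (11) and (15), since $e^{-\beta(r'-r)}\le1$. It persists across a jump because $V(T_i)\le V(T_i-)+S$, so that Fatou's lemma gives

$$
u(T_i)\le\liminf_{r\uparrow T_i}u(r)+\widehat{\mathbb E}S.
$$

Take $r=t$, apply $\mathbb E_k$, and use (8) to obtain (14). The last assertion follows from $M\preceq\overline mI$. ∎

**Remark 1.** A positive rate is also required in [6], both in its definition of stochastic contraction and in its comparison lemma. That definition additionally assumes a mean bound on a Lyapunov-like function, which we do not need.

### 4.2 An Explicit Error Ball

For the least energy, the triangle inequality controls the jumps directly, as in Pham 2008 [7]. This removes Assumption 4.

**Theorem 3 (Explicit Bound).** *Let Assumptions 1–3 hold with $\beta>0$. Put $\tau=t-s$ and $\varphi(z)=(1-e^{-z})/z$. Then*

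$$
\begin{aligned}
\big(\underline m\,\mathbb E_k\|e(t)\|^2\big)^{1/2}
&\le\big(\overline m\,e^{-\beta\tau}\mathbb E_k\|e(s)\|^2+w(\tau)\big)^{1/2}\\
&\quad+\eta\sqrt{\overline m}\,\big(k\varphi(\beta\tau)+k(k-1)\varphi(\beta\tau/2)^2\big)^{1/2}.
\end{aligned} \tag{16}
$$

*Proof.* Let $V$ be the least energy, keep $A$ as above, and set

$$
B(r)=\eta\sqrt{\overline m}\sum_{i:\,T_i\le r}e^{-\beta(r-T_i)/2}.
$$

We claim that $\sqrt u\le\sqrt A+B$ on $[s,t]$. This holds at $s$. Suppose it holds at $r$ and there is no jump in $(r,r']$. With $\theta=e^{-\beta(r'-r)}$, we have $B(r')=\sqrt\theta B(r)$ and $\theta A(r)\le A(r')$. So (11) and (15) give

$$
u(r')\le A(r')+2\sqrt{\theta A(r)}\,B(r')+B(r')^2\le\big(\sqrt{A(r')}+B(r')\big)^2.
$$

At a jump, the triangle inequality and (6) give $\sqrt{V(T_i)}\le\sqrt{V(T_i-)}+\eta\sqrt{\overline m}$, while $B$ rises by $\eta\sqrt{\overline m}$. Minkowski's inequality and Fatou's lemma carry the claim across the jump.

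Minkowski's inequality under $\mathbb E_k$ now yields

$$
\big(\mathbb E_kV(t)\big)^{1/2}\le\big(\mathbb E_kA(t)\big)^{1/2}+\big(\mathbb E_kB(t)^2\big)^{1/2}.
$$

The unordered jump times are independent and uniform, so

$$
\mathbb E_kB(t)^2=\eta^2\overline m\,\big(k\varphi(\beta\tau)+k(k-1)\varphi(\beta\tau/2)^2\big).
$$

Together with (6), this proves (16). ∎

**Remark 2.** Equality holds in (16) for $dx=-x\,dt+\eta\,dN$ with $M=1$, $\alpha=1$, $\gamma=0$, $s=0$ and $x(0)=y(0)=0$, because then $x(t)=B(t)$.

## 5 Analytical Examples

Each example violates the bound obtained by making all the corrections except one. Throughout, $s=0$, $y\equiv0$ and $\alpha=1$. In each system the second moment is bounded in time, so the additional mean bound mentioned in Remark 1 holds too.

### 5.1 Linear Systems

In Examples 1–3 we take $dx=-x\,dt+\xi(t)\,dN$ on $\mathbb R$, with constant $M$, $\gamma=0$ and $\beta=2$. The segment $q=(1-\mu)x$ is a virtual path, and both choices of $V$ equal $Mx^2$.

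**Example 1 (Need for C1).** Let $M=2$, $\xi=0$, $x(0)=1$ and $k=0$. The left side of (1) is $2e^{-2t}$, and the right side is $e^{-2t}$.

**Example 2 (Need for C2).** Let $M=1$, $\xi=1$ and $x(0)=0$. A jump at time $r\le t$ raises $V$ by $2x(r-)+1\le2N(t)$. So $h(t)=1+2\lambda t$ satisfies the unconditional assumption of [6]. Given $k$ jumps, however, $x(t)^2\ge k^2e^{-2t}$. For large $k$ this exceeds both $k\Gamma_h$ and $kh(t)$. The same is true for every $h$ that does not depend on $k$.

**Example 3 (Need for C3).** Let $M=1$, $x(0)=0$ and $k=1$. Take $0<\varepsilon<t$ and a nonzero smooth function $\xi$ supported in $[t-\varepsilon,t]$. Then $S=\xi(T_1)^2$. The constant $h=(t-\varepsilon)^{-1}\int\xi^2$ satisfies Assumption 4 on every interval $[0,t']$, and

$$
\mathbb E_1x(t)^2=\frac1t\int_0^te^{-2(t-r)}\xi(r)^2\,dr\ge e^{-2\varepsilon}\Big(1-\frac\varepsilon t\Big)h.
$$

For small $\varepsilon$ this exceeds $\Gamma_h=e^{-2t}h$. Letting $\varepsilon\to0$ shows that, for $k=1$, the coefficient of $h$ in (14) cannot be lowered.

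The expression $\Gamma_h$ comes from Lemma 1 of [6], which treats an integral inequality with a negative kernel as though it were a differential inequality.

**Example 4 (Need for C4: the Diffusion Norm).** Let $dx=-x\,dt+dW$ in $\mathbb R^n$, $n\ge2$, with $M=I$, $x(0)=0$ and $k=0$. Then $\mathbb E\|x(t)\|^2=n(1-e^{-2t})/2$. The induced norm of $\sigma=I$ is $1$, which would give the bound $(1-e^{-2t})/2$.

### 5.2 A 2D Nonlinear System

**Example 5 (Need for C4: the Metric Derivatives).** Fix $0<\varepsilon\le1/2$. Put $L=1/(2\varepsilon^2)$ and $g(a)=\sqrt{\varepsilon^2+a^2}-\varepsilon$. With $x(0)=0$, $\xi=0$ and $k=0$, consider

$$
dx_1=-Lx_1\,dt+dW,\qquad dx_2=\big(-x_2-g(x_1)+Lx_1g'(x_1)\big)\,dt.
$$

The drift is Lipschitz because $g'(a)$ and $ag''(a)$ are bounded. In the coordinates $z=(x_1,\,x_2+g(x_1))$, the nominal system is $\dot z=\operatorname{diag}(-L,-1)z$. Hence (4) holds with $\alpha=1$ for

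$$
M=\Theta^T\Theta,\qquad\Theta=\begin{bmatrix}1&0\\g'(x_1)&1\end{bmatrix}.
$$

This metric has bounded derivatives. Since $\det M=1$ and $\operatorname{tr}M\le3$, its eigenvalues lie in $[1/3,3]$. Also $\gamma=1$.

The process $x_1$ is an Ornstein–Uhlenbeck process with $\mathbb Ex_1^2\le1/(2L)=\varepsilon^2$. The function $g''(a)=\varepsilon^2(\varepsilon^2+a^2)^{-3/2}$ is convex and decreasing in $a^2$, so Jensen's inequality gives $\mathbb Eg''(x_1)\ge1/(3\varepsilon)$. Itô's formula, which we use only in this example, gives

$$
\frac d{dt}\mathbb Ez_2=-\mathbb Ez_2+\tfrac12\mathbb Eg''(x_1)\ge-\mathbb Ez_2+\frac1{6\varepsilon}.
$$

Thus $\mathbb Ez_2(1)\ge(1-e^{-1})/(6\varepsilon)\ge1/(10\varepsilon)$. Since $|z_2|\le\sqrt2\|x\|$,

$$
\mathbb E\|x(1)\|^2\ge\frac1{200\,\varepsilon^2}. \tag{17}
$$

So no bound in terms of $\alpha,\gamma,\underline m,\overline m$ alone is possible. In particular, the bound between noisy and nominal trajectories in Remark 3.1 of [8] fails.

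Now fix $\varepsilon=1/100$, so that the right side of (17) is $50$. For even $n$, append $n-2$ coordinates with $\dot x_i=-x_i$, zero initial values and the identity metric. Rotate the first two axes onto the columns of an $n\times2$ matrix $U$ with orthonormal columns and entries $\pm n^{-1/2}$. The metric becomes

$$
I_n+U\big(M(U^Tx)-I_2\big)U^T.
$$

Each of its entries has gradient and Hessian of norm $O(1/n)$. With entrywise constants, $m'$ and $m''$ therefore tend to $0$, and $\beta$ tends to $2$. The resulting bound on $\mathbb E\|x(1)\|^2$ tends to a limit of at most $\overline m/(2\underline m)\le9/2$. The actual value remains at least $50$.

## 6 Conclusion

Under Assumptions 1–4 and a positive rate, the corrected Shot and Lévy Contraction Theorems follow from two elementary estimates. The nominal flow shrinks the energy of a path, and a centered impulse raises its mean only at second order. Sampling and holding the white noise turns these estimates into a scalar recursion, whose limit gives the rate and white noise error ball of [6]. With the geodesic distance, the same argument replaces the abstract jump bound by an explicit one, which a scalar linear system attains.
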